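# Is Black-Box Non-Stationary Reinforcement Learning Feasible Without A Known Regret Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study black-box reductions for Non-Stationary Reinforcement Learning (NS-RL) that know neither how the environment changes nor how well their base algorithm learns. Suppose that the $T$ rounds split into $L$ intervals, inside each of which the base algorithm has expected regret at most $c\sqrt n$ over $n$ rounds. We give a reduction that knows none of $c$, $L$ or the intervals, needs no optimistic estimates, and has dynamic regret
$$\tilde{\mathcal O}\big(c\sqrt{(L+c)T}\big).$$
We also prove that this is optimal up to logarithmic factors. Thus an unknown regret bound costs as much as $c$ additional changes. The rate $c\sqrt{LT}$ of a reduction that knows $c$ is impossible in general, but is recovered whenever $L\ge c$. The same algorithm handles gradual drift and misspecification. For optimistic base algorithms, a small modification removes the additional cost.

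## 1 INTRODUCTION

Most Reinforcement Learning (RL) algorithms are designed for an environment that does not change. A *black-box* reduction adapts such a base algorithm to a changing environment by starting and stopping copies of it. The reduction is *prior-free* if it is told nothing about the changes. Prior-free methods with optimal rates were first found for multi-armed and contextual bandits (Auer et al., 2019; Chen et al., 2019). The MASTER algorithm of Wei and Luo (2021) extended them to general RL.

MASTER still needs prior knowledge of another kind. The user must supply a valid regret bound for the base algorithm, which must also output optimistic estimates of the best reward. The supplied bound sets the thresholds of MASTER's tests. Gerogiannis et al. (2024) showed that these thresholds cannot be crossed at practical horizons, and that a larger supplied bound makes the problem worse. Understating the bound voids the guarantee. Moreover, the right bound often depends on the unknown environment. For example, the regret of GOLF is governed by the coverability of the underlying MDP, which GOLF itself does not need to know (Xie et al., 2023).

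Existing ways around this requirement have other costs. DAL and DARLING (Gerogiannis et al., 2025, 2026) detect changes in the model directly. Their guarantees need a structured model and detectable, well-separated changes. Wei and Luo (2021) encounter an unknown regret bound in average-reward MDPs of unknown diameter. When the non-stationarity is also unknown, they use the tuning method of Cheung et al. (2020) and pay an extra $T^{3/4}$. Model selection methods (Agarwal et al., 2017; Pacchiano et al., 2024) handle an unknown coefficient $c$, but they control static regret and scale as $c^2\sqrt T$.

The difficulty is that a poorly performing copy may have been invalidated by a change, or may simply need more time. The first explanation calls for a restart and the second forbids one. Our goal is to determine the cost of this ambiguity. Our contributions are as follows.

- We give a reduction, PACE, with dynamic regret $\tilde{\mathcal O}(c\sqrt{LT}+c^{3/2}\sqrt T)$. Here $c$ measures the *actual* expected regret of the base algorithm on the environments that occur. No model structure, separation of changes or optimism is required.
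- We prove that the term $c^{3/2}\sqrt T$ is necessary. The lower bound holds even for agents that know the model class and the code of the base algorithm.
- We show that, under total drift $\Delta$, PACE attains MASTER's rate $c^{2/3}\Delta^{1/3}T^{2/3}$ up to the same additive term.
- We show that optimism removes the additive term, even when $c$ is unknown.

## 2 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For a sequence $(x_s)$ and a set $P$, $x(P)=\sum_{s\in P}x_s$. The symbols $\mathcal O$ and $\Omega$ hide absolute constants, and $\tilde{\mathcal O}$ also hides powers of $\log T$. Throughout, $T\ge2$.

### 2.1 Problem Formulation And Definitions

**Definition 1.** An *environment* is a sequence of kernels $M_1,\dots,M_T$, fixed in advance. In round $t$ the agent selects a policy $\pi_t\in\Pi$. It receives a reward $R_t\in[0,1]$ and an arbitrary observation, drawn jointly from $M_t(\pi_t)$ independently of the past. Let $f_t(\pi)$ be the mean reward and $f_t^*=\sup_\pi f_t(\pi)$. The dynamic regret is
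$$\mathrm{Reg}_{\mathrm D}(T)=\mathbb E\sum_{t=1}^T\big(f_t^*-f_t(\pi_t)\big).$$

This covers bandits and contextual bandits. It also covers episodic MDPs and POMDPs, where a round is an episode. We write $\mathrm{ALG}(n)$ for the base algorithm with planned length $n$, and call it *anytime* if it ignores $n$.

**Definition 2.** A base algorithm and an environment form a *$(c,L)$-regular pair* if $[T]$ can be partitioned into at most $L$ intervals with the following property. For every $n\le T$ and every fixed set $S$ of at most $n$ rounds inside one interval, a fresh copy of $\mathrm{ALG}(n)$ run on $S$ satisfies
$$\mathbb E\sum_{t\in S}\big(f_t^*-f_t(\pi_t)\big)\le c\sqrt n .$$

If the environment has $L$ stationary pieces, this is just a stationary regret bound on those pieces. In general, the environment may also vary inside an interval, provided that ALG copes with the variation. Nothing is assumed about a copy that crosses a boundary.

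For drift we follow Wei and Luo (2021). A non-stationarity measure satisfies $\Delta(t)\ge\sup_\pi|f_t(\pi)-f_{t+1}(\pi)|$. We set $\Delta_{[s,e]}=\sum_{t=s}^{e-1}\Delta(t)$ and $\Delta=\Delta_{[1,T]}$. MASTER assumes a *known* function $\rho(t)\ge1/\sqrt t$ and outputs $\tilde f_t$ such that, whenever $\Delta_{[1,t]}\le\rho(t)$, with high probability
$$\tilde f_t\ge\min_{i\le t}f_i^*-\Delta_{[1,t]},\qquad \sum_{i\le t}(\tilde f_i-R_i)\le t\rho(t)+t\Delta_{[1,t]}.\tag{1}$$

### 2.2 The PACE Algorithm

PACE (Probes, Audits and Capped Exploration) receives ALG, $T$ and an optional guess $h_0$ of $c$. Set
$$\sigma=2\sqrt{\log T},\qquad J=\lceil\log_2T\rceil+1,\qquad Q=4J^2+1,\qquad H=\lfloor T/Q\rfloor .$$
We require $h_0\ge\sigma$, and the default is $h_0=\sigma$. The guess need not be correct.

**Frames And Lanes.** The rounds are grouped into $H$ *frames* of $Q$ consecutive rounds. Leftover rounds are played arbitrarily. There are $Q$ *lanes*: a main lane, and $4J$ lanes for each length $1,2,4,\dots,2^{J-1}$. In every frame each lane names a policy. A fresh uniform permutation then matches the lanes to the rounds of the frame. A lane with no running copy names the main lane's policy and discards its feedback. We write $X^0_s$ for the main lane's reward in frame $s$, and $X^\alpha_s$ for that of a copy $\alpha$.

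**Windows And Allowances.** PACE runs in *stages*. A stage has parameters $(h,N)$, where $h\ge h_0$ and $N\le H$ is a power of two. It starts from scratch and numbers the remaining frames from 1. A *window* is a dyadic interval $\{i2^j+1,\dots,(i+1)2^j\}$ of these frames.

Each window $W$ owns $4J$ fresh copies of $\mathrm{ALG}(|W|)$, on the lanes for its length. The *deficit* of a copy $\alpha$ after a prefix $P$ of $W$ is $X^0(P)-X^\alpha(P)$. The *allowance* $D_W$ is the largest amount requested for $W$ by the tests below, or zero if there is no request. A copy is stopped permanently once its deficit is at least $D_W$. In particular, it is never run if $D_W=0$.

A copy *survives allowance $D$* if its deficit is below $D$ after every prefix of $W$, including $W$ itself. If at least half of the copies survive, the *leader at allowance $D$* is the survivor with the largest total reward, with ties broken by index. Otherwise there is no leader. All of this is observable when $0<D\le D_W$. The *nominal leader* $\lambda_V$ of a window $V$ is its leader at allowance $2h\sqrt{|V|}$.

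**Tests.** There are two kinds of tests. Each is drawn independently when its window starts. If drawn, it yields a score when its window ends.

- The *probe* of a window $V$ with $|V|\le N$ is drawn with probability $p_V=\sqrt{|V|/N}$. It requests $2h\sqrt{|V|}$ for $V$. Its score is $z_V=1$ if $\lambda_V$ does not exist, and otherwise
$$z_V=\min\left\{1,\ \frac{\big(X^{\lambda_V}(V)-X^0(V)-2\sigma\sqrt{|V|}\big)_+}{h\sqrt{|V|}}\right\}.$$
- There is an *audit* $(W,m)$ for every window $W$ and every power of two $m\le\min\{|W|,N\}$. It is drawn with probability $\sqrt{m/N}$ and requests $2h|W|/\sqrt m$ for $W$. Let $\lambda$ be the leader of $W$ at this allowance. The audit *marks* each window $V\subseteq W$ with $|V|\le m$ independently with probability $\sqrt{|V|/m}$, and requests $2h\sqrt{|V|}$ for each marked $V$. Put $u_V=1$ if $\lambda$ and $\lambda_V$ both exist and
$$X^\lambda(V)-X^{\lambda_V}(V)>3h\sqrt{|V|},$$
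and put $u_V=0$ otherwise. The score is the sum of $u_V$ over the marked windows.

**Restarts.** The main lane runs in *epochs*, each with a fresh copy of $\mathrm{ALG}(N)$. An epoch ends after $N$ frames, or after the first frame at which the probe scores collected during the epoch total at least $J$. The stage ends after the first frame at which all of its scores, from both kinds of tests, reach the quota
$$K=64J^2H/N .$$

**Order Of The Stages.** Let $N_0$ be the largest power of four not exceeding $H$. For $j=0,1,2,\dots$, *phase* $j$ runs in turn the stages
$$(h,N)=\big(2^{j-l}h_0,\ N_0/4^l\big),\qquad 0\le l\le j,\quad 4^l\le N_0 .$$
This continues until the frames run out. A phase has at most $J$ stages, all with the same ratio $h/\sqrt N=\beta_j:=2^jh_0/\sqrt{N_0}$.

The probe probabilities come from the multi-scale schedules of Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021). Zhang (2026) also accumulates evidence against a main learner over dyadic intervals, for adversarial multi-armed bandits. Doubling a guessed regret coefficient after a reward comparison appears in Pacchiano et al. (2024). The main new ingredient is the audit.

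## 3 THEORETICAL ANALYSIS

Fix a $(c,L)$-regular pair, and set $\bar c=\max\{c,h_0\}$ and $b=17\bar c$. All proofs are in the Appendix. They do not use MASTER's analysis, one step of which has been questioned by Gerogiannis et al. (2026).

### 3.1 PACE's Non-Stationarity Detection

A stage tests the joint hypothesis that $h$ is large enough and that there are at most $H/N$ intervals. It does not need to decide which half of the hypothesis fails. The first lemma shows that a true hypothesis is usually retained.

**Lemma 1.** *If $h\ge b$ and $N\le H/L$, then stage $(h,N)$ reaches its quota with probability at most $1/4$, conditionally on the history at its start.*

### 3.2 PACE's Performance Analysis

The main step is to bound the regret of a stage whose hypothesis may be false.

**Lemma 2.** *Conditionally on the history at its start, any stage $(h,N)$ has expected regret*
$$\mathcal O\left(Q\left[b\sqrt{LH}+\frac{J^2hH}{\sqrt N}+J^{3/2}b^{3/2}\sqrt{\frac Hh}\,\right]\right).$$

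To see where the last term comes from, suppose $h<b$ and ignore logarithms. The probes alone limit the excess regret to $bH/\sqrt N$. This is large because only long runs of ALG may be able to discover an improvement. In that case, however, the long run outperforms many short runs, and an audit collects about $(b/h)^2$ units of score at once. Each such discovery therefore uses up a share of the quota proportional to the regret incurred while waiting for it. Only the final wait is not paid for in this way. It costs $b^2\sqrt N/h$, however large $L$ is. The geometric mean of the two bounds is $b^{3/2}\sqrt{H/h}$.

**Theorem 1.** *For every $(c,L)$-regular pair, PACE satisfies*
$$\mathrm{Reg}_{\mathrm D}(T)=\mathcal O\Big(\bar c\,\sqrt{(L+\bar c/h_0)\,T}\ \log^4T\Big).$$
*With the default guess and $c\ge1$, this is $\tilde{\mathcal O}\big(c\sqrt{(L+c)T}\big)$.*

The theorem holds for all valid partitions at once, which gives the following consequences.

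**Corollary 1.** *Run PACE with the default guess, and let $c\ge1$.*

*(a) Suppose the environment has at most $L$ stationary pieces, and $\mathrm{ALG}(n)$ has expected regret at most $c\sqrt n$ over $n$ rounds of each kernel that occurs. Then*
$$\mathrm{Reg}_{\mathrm D}(T)=\tilde{\mathcal O}\big(c\sqrt{LT}+c^{3/2}\sqrt T\big).$$

*(b) If instead ALG is anytime with expected regret at most $c\sqrt n+\varepsilon n$ on each such kernel, where $\varepsilon\in(0,1]$, then the bound increases by $\tilde{\mathcal O}(\varepsilon T)$.*

*(c) Suppose ALG is anytime, with expected regret at most $c\sqrt n$ on any $n$ rounds of any interval $I$ with $\Delta_I\le\gamma/\sqrt n$. Then*
$$\mathrm{Reg}_{\mathrm D}(T)=\tilde{\mathcal O}\big(c\gamma^{-1/3}\Delta^{1/3}T^{2/3}+c^{3/2}\sqrt T\big).$$

*PACE is given none of $c$, $L$, $\varepsilon$, $\gamma$ or $\Delta$.*

Condition (1) with $\rho(t)=\gamma/\sqrt t$ gives (c) with $c=\Theta(\gamma)$. The leading term is then MASTER's $c^{2/3}\Delta^{1/3}T^{2/3}$.

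**Remark 1.** In the geometric change-point model of Gerogiannis et al. (2024), $\mathbb E L\le1+T^{1-\xi}$. By Jensen's inequality, PACE has regret $\tilde{\mathcal O}(cT^{1-\xi/2})$ whenever $c\le T^{1-\xi}$. This is the rate of an agent that knows both $c$ and $\xi$.

### 3.3 The Price Of An Unknown Regret Bound

We now show that the additive term is unavoidable. The reason is that a sequence of easy environments can imitate a single hard one.

**Theorem 2.** *Let $L\ge2$ and $B\ge1$ be integers with $64BL\le T$. There are a finite class of contextual bandits and an anytime base algorithm such that, for every agent, at least one of the following holds.*

1. *Its regret exceeds $B$ on an environment with at most $L$ stationary pieces, on each of which the base algorithm has zero regret.*
2. *Its regret is at least $5BL$ on a stationary environment that forms a $\big(96B\sqrt{L/T},\,1\big)$-regular pair with the base algorithm.*

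This is a Pareto trade-off, in the spirit of Marinov and Zimmert (2021). The changes are hidden using the polynomial secret sharing of Shamir (1979).

**Corollary 2.** *Let $F(c,L)$ be the worst-case regret of a reduction over all $(c,L)$-regular pairs. Suppose that, for some $h\ge1$, $F(0,L)\le h\sqrt{LT}$ for all $L$. Then, for all $L\le T$ and $c\ge\max\{h,100\}$,*
$$F(c,L)=\Omega\Big(\min\Big\{T,\ c\sqrt{(L+c/h)\,T}\Big\}\Big).$$

Hence Theorem 1 gives the optimal trade-off for every guess $h_0$, up to logarithmic factors. In particular, no reduction attains $\tilde{\mathcal O}(c^{a}\sqrt{LT})$ for all $c\ge1$ and all $L$ when $a<3/2$.

### 3.4 The Role Of Optimism

In Theorem 2, a short run of the base algorithm cannot tell whether it is doing well. Optimistic algorithms can tell, in the following sense.

**Definition 3.** A $(c,L)$-regular pair is *self-certifying* if $\mathrm{ALG}(n)$, run on any set $S$ of $n$ rounds in an interval $I$ of the partition, reports a number $\hat C$ such that, with probability at least $15/16$,
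$$\hat C\le c\sqrt n\qquad\text{and}\qquad\sum_{t\in S}\big(f^*_t-f_t(\pi_t)\big)\le\hat C+\frac{cn}{\sqrt{|I|}} .$$

Suppose (1) holds with $\rho(t)=\gamma/\sqrt t$, and each interval has $\Delta_I\le\gamma/\sqrt{|I|}$. By the Azuma–Hoeffding inequality, $\hat C=\sum_{t\in S}(\tilde f_t-R_t)+2\sqrt n$ then satisfies Definition 3 with $c=\mathcal O(\gamma)$. Computing $\hat C$ does not require $\gamma$.

**Theorem 3.** *Modify PACE so that a copy survives allowance $D$ only if it also reports $\hat C\le D$. For every self-certifying $(c,L)$-regular pair,*
$$\mathrm{Reg}_{\mathrm D}(T)=\mathcal O\big(\bar c\sqrt{LT}\log^4T\big).$$

## 4 SUMMARY AND OUTLOOK

We showed that prior-free black-box NS-RL is possible without any knowledge of the base algorithm's regret. The optimal rate is $c\sqrt{(L+c)T}$ up to logarithmic factors, and it improves to $c\sqrt{LT}$ if $c$ is known or the base algorithm certifies its own regret. The guarantee follows the base algorithm's actual performance, so a loose analysis of that algorithm does not affect it.

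Our results are theoretical. We did not optimize constants or logarithms, and we do not claim that Theorem 1 is numerically informative at short horizons. The analysis also uses an oblivious environment and episodic interaction, because copies are interleaved. Reducing the logarithmic overhead and treating interaction without resets are natural next steps.

## APPENDIX A: THEORETICAL PROOFS

### A.1 Theory Preliminaries

Fix a stage $(h,N)$ and condition on the history at its start. Let $\tau$ be its last frame. An interval of frames is *clean* if all of its rounds lie in one interval of the partition in Definition 2. Among any disjoint intervals of frames, at most $L-1$ are not clean.

**The Virtual System.** For the analysis, let every copy run throughout its window. Whenever it is not actually running, give it an independent simulated sample from the kernel of its lane's round. Also continue the stage virtually after $\tau$. Stopped copies are never resumed, so the actual process is unchanged. Survival, leaders, $z_V$ and $u_V$ are now defined for all tests, drawn or not. For drawn tests they agree with the observed values.

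Let $\mathcal F_s$ be generated by the virtual system, including the main lane, through frame $s$, and by the draws and marks of the tests that end before $s$. A test affects the virtual system only after it ends. Consequently:

**(I)** *The draws and marks of the tests ending at $s$ are independent of $\mathcal F_s$. Their values $z_V$ and $u_V$, and the event $\{\tau\ge s\}$, are $\mathcal F_s$-measurable.*

For an interval $P$ of frames, define
$$\Phi(P)=\sum_{V\subseteq P,\ |V|\le N}\sqrt{|V|}\,z_V,$$
where the sum is over windows. The score before frame $\tau$ is below $K$, and at most $J$ probes end at $\tau$. By (I), the expected total probe score equals $\mathbb E\,\Phi([\tau])/\sqrt N$. Hence
$$\mathbb E\,\Phi([\tau])\le(K+J)\sqrt N\le2K\sqrt N.\tag{2}$$

**The Good Event.** Let $v_s$ be the average of $f_t^*$ over the rounds of frame $s$. Let $\alpha$ be a copy or the main lane ($\alpha=0$), and let $\pi$ be its policy in frame $s$. Define $g^\alpha_s\in[0,1]$ as the average of $f^*_t-f_t(\pi)$ over that frame. Define $\tilde g^\alpha_s$ as the same gap in the round assigned to $\alpha$.

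Given the past and the chosen policies, both $v_s-X^\alpha_s$ and $\tilde g_s^\alpha$ have mean $g^\alpha_s$ and range in an interval of length one. There are at most $T$ choices of $\alpha$ and $T^2$ intervals $P$. The Azuma–Hoeffding inequality therefore gives, with probability at least $1-4T^{-5}$, for all $\alpha$ and all $P$ on which $\alpha$ is defined,
$$|v(P)-X^\alpha(P)-g^\alpha(P)|\le\sigma\sqrt{|P|},\qquad|\tilde g^\alpha(P)-g^\alpha(P)|\le\sigma\sqrt{|P|}.\tag{3}$$
In particular,
$$\big|X^\alpha(P)-X^{\alpha'}(P)-g^{\alpha'}(P)+g^{\alpha}(P)\big|\le2\sigma\sqrt{|P|}.\tag{4}$$

Call a copy $\alpha$ of a clean window $W$ *good* if $\tilde g^\alpha(W)\le16c\sqrt{|W|}$. Given all the permutations, the copies of $W$ are independent runs on fixed sets of rounds. By Markov's inequality, each fails to be good with probability at most $1/16$. So at least half fail with probability at most $2^{4J}16^{-2J}=2^{-4J}$.

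Let $\mathcal G$ be the event that (3) holds and that more than half of the copies of every clean window are good. There are at most $2H$ windows, so $\Pr(\mathcal G)\ge1-T^{-3}$.

**Lemma 3.** *On $\mathcal G$, let $W$ be a clean window. Any leader $\lambda$ of $W$, at any allowance, satisfies $g^\lambda(W)\le2b\sqrt{|W|}$. A leader exists at every allowance $D\ge2b\sqrt{|W|}$.*

**Proof.** Recall that $c,\sigma\le b/17$. By (3), a good copy $\alpha$ has $g^\alpha(W)\le b\sqrt{|W|}$. If a leader exists, at least half of the copies survive, so some good copy does. The leader earns at least as much as that copy, and (4) gives the first claim.

Since gaps are non-negative, (4) bounds every deficit of a good copy by $(b+2\sigma)\sqrt{|W|}<2b\sqrt{|W|}$. All good copies therefore survive such an allowance $D$. ∎

We also need two facts about dyadic intervals.

**Lemma 4.** *Let $\phi_s\le1$ for all $s$, and let $a\ge1$. Call a window $V$ heavy if $\phi(V)>a\sqrt{|V|}$. Then every window $P$ satisfies*
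$$\phi(P)\le a\sqrt{|P|}+a\sum_{V\subseteq P\ \mathrm{heavy}}\sqrt{|V|}.$$

**Proof.** The claim is immediate if $P$ is not heavy, which includes the case $|P|=1$. Otherwise, apply induction to the two halves of $P$. Their first terms total at most $2a\sqrt{|P|}$, and $P$ itself contributes $a\sqrt{|P|}$ to the sum. ∎

**Lemma 5.** *Let $n$ be a power of two. After removing at most $\sqrt{LH}$ frames, $[\tau]$ can be partitioned into clean windows $P$ of length at most $n$ with*
$$\sum_P\sqrt{|P|}\le7\sqrt{LH}+H/\sqrt n .$$

**Proof.** Remove the frames that are not clean. There are at most $\min\{L,H\}\le\sqrt{LH}$ of them. The rest form at most $L$ clean intervals. Split each one, of length $\ell$, into its maximal windows of length at most $n$. There are at most $\ell/n$ of length $n$, and at most two of each smaller length. The square roots of their lengths sum to at most $\ell/\sqrt n+7\sqrt\ell$. The Cauchy–Schwarz inequality finishes the proof. ∎

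### A.2 Proof Of Lemma 1

We bound the expected total score through frame $\tau$. Call a frame *tainted* if the interval from the start of its epoch through that frame is not clean.

*Probes that contain a tainted frame.* At most $L-1$ epochs contain a tainted frame. A window containing such a frame either ends before the last frame of that epoch, or contains that last frame. Probes of the first kind score less than $J$ in total, by the restart rule. There are at most $J$ probes of the second kind. All these probes therefore score at most $2JL$.

Whether a window contains a tainted frame is determined when it ends. For the remaining probes, and for all audits, (I) lets us replace draws and marks by their probabilities. A window $V$ then has weight $p_V$ in its probe. It also has weight $\sqrt{m/N}\sqrt{|V|/m}=p_V$ in each of at most $J^2$ audits. The resulting sum is always at most $2H(J^2+1)\le T$, so the complement of $\mathcal G$ contributes at most 1 in expectation. We bound the sum on $\mathcal G$.

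*Windows that are not clean.* There are at most $L$ of each length, so their weights $p_V$ total at most $4L$. They contribute at most $4L+4J^2L$.

*Clean windows.* Since $h\ge b$, Lemma 3 shows that $\lambda_V$ exists. By (4), every copy $\lambda$ defined on $V$ satisfies
$$X^\lambda(V)-X^{\lambda_V}(V)\le(2b+2\sigma)\sqrt{|V|}<3h\sqrt{|V|}.$$
Thus $u_V=0$ in every audit. Inequality (4) also gives $z_V\le g^0(V)/(h\sqrt{|V|})$. The remaining probes therefore contribute at most $JG/(h\sqrt N)$, where $G$ is the sum of $g^0_s$ over the untainted frames $s\le\tau$.

Suppose that an epoch starts at frame $s\le\tau$, an event determined before frame $s$. Its untainted frames lie in the longest clean interval of at most $N$ frames that starts at $s$. Imagine that its fresh copy runs to the end of this interval. Gaps are non-negative, and $g^0$ and $\tilde g^0$ have equal expected sums. By Definition 2, the epoch thus contributes at most $c\sqrt N$ to $G$ in conditional expectation.

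At most $1+H/N+K/J$ epochs start by frame $\tau$. Since $c\le h/17$,
$$\frac{J\,\mathbb EG}{h\sqrt N}\le\frac1{17}\Big(\frac{2JH}N+K\Big).$$

Adding the contributions and using $L\le H/N$, the expected score is at most
$$2JL+1+4L+4J^2L+\frac{JH}N+\frac K{17}\le\frac{12J^2H}N+\frac K{17}<\frac K4 .$$
Markov's inequality completes the proof. ∎

### A.3 Proof Of Lemma 2

**Step 1: reduction to the main lane.** Given the actual past and the chosen policies, the expected regret of frame $s$ is
$$Qg^0_s+\sum_{\alpha\ \mathrm{running}}(g^\alpha_s-g^0_s).$$
Each summand is the expected increase of that copy's deficit. A copy of $W$ either never runs or finishes with deficit below $D_W+1\le2D_W$. Hence the expected regret of the stage is at most
$$Q\,\mathbb Eg^0([\tau])+8J\,\mathbb E\sum_WD_W .$$

Every possible request for a window $W$, whether from a probe, an audit or a mark, has probability times size equal to $2h|W|/\sqrt N$. There are at most $1+J+J^2$ possible requests per window, and $\sum_W|W|\le JH$. The second term is therefore $\mathcal O(QJ^2hH/\sqrt N)$.

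It remains to bound $\mathbb Eg^0([\tau])$. The complement of $\mathcal G$ contributes at most 1. The pathwise inequalities below are stated on $\mathcal G$.

**Step 2: a bound from the probes.** Let $V$ be clean with $|V|\le N$. If $z_V<1$, then $\lambda_V$ exists, and (4) and Lemma 3 give
$$g^0(V)\le(2b+4\sigma+hz_V)\sqrt{|V|}\le(3b+hz_V)\sqrt{|V|}.\tag{5}$$
Thus every such $V$ that is heavy for $\phi=g^0$ and $a=3b+h$ has $z_V=1$.

Let $P$ be a clean window with $|P|\le N$. Use (5) if $z_P<1$. If $z_P=1$, use Lemma 4 together with $\sqrt{|P|}\le\Phi(P)$. In both cases,
$$g^0(P)\le3b\sqrt{|P|}+2(3b+h)\Phi(P).$$
Summing with Lemma 5 for $n=N$ and applying (2), we obtain
$$\mathbb Eg^0([\tau])=\mathcal O\Big(b\sqrt{LH}+\frac{J^2(b+h)H}{\sqrt N}\Big).\tag{6}$$
This proves the lemma when $h\ge b$.

**Step 3: a bound from the audits.** Assume now that $h<b$. Let $r$ be the power of two with $b/h\le r<2b/h$, and let $\mu=r^2$. To each window $W$ with $\mu\le|W|\le\mu N$, associate the audit $(W,m)$ with $m=|W|/\mu$. Define
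$$y_W=\sum_{V\subseteq W,\ |V|\le m}\sqrt{|V|/m}\;u_V .$$
This is the mean score of the audit over its marks, if it is drawn. Call $W$ *rich* if $y_W\ge\mu$. Windows of other lengths are not rich.

Let such a $W$ be clean. Its audit requests $2hr\sqrt{|W|}\ge2b\sqrt{|W|}$. By Lemma 3, the audit's leader $\lambda$ exists and $g^\lambda(W)\le2b\sqrt{|W|}$. Put $\phi=g^0-g^\lambda$ on $W$.

Consider $V\subseteq W$ with $|V|\le m$, $z_V<1$ and $u_V=0$. Then $\lambda_V$ exists, and
$$X^{\lambda_V}(V)-X^0(V)<(h+2\sigma)\sqrt{|V|},\qquad X^\lambda(V)-X^{\lambda_V}(V)\le3h\sqrt{|V|}.$$
By (4) and $\sigma\le h$, we get $\phi(V)\le8h\sqrt{|V|}$. So every $V\subseteq W$ of length at most $m$ that is heavy for $a=8h$ has $z_V+u_V\ge1$.

Apply Lemma 4 to each of the $\mu$ windows of length $m$ in $W$. This gives
$$g^0(W)\le2b\sqrt{|W|}+8h\sqrt m\,(\mu+y_W)+8h\Phi(W).$$
Since $h\mu\sqrt m=hr\sqrt{|W|}\le2b\sqrt{|W|}$, a clean $W$ that is not rich satisfies
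$$g^0(W)\le34b\sqrt{|W|}+8h\Phi(W).\tag{7}$$
This also holds when $|W|<\mu$, because then $g^0(W)\le|W|\le r\sqrt{|W|}\le2b\sqrt{|W|}$.

Let $\Psi(P)=\sum_{W\subseteq P\ \mathrm{rich}}\sqrt{|W|}$. We claim that every clean window $P$ with $|P|\le\mu N$ satisfies
$$g^0(P)\le34b\sqrt{|P|}+8h\Phi(P)+34b\Psi(P).\tag{8}$$
If $P$ is not rich, this follows from (7). If $P$ is rich, it follows by induction on its two halves, as in Lemma 4.

**Step 4: counting the rich windows.** Richness of a window $W$ ending at $s$ is $\mathcal F_s$-measurable. Condition on $\mathcal F_s$ and suppose that $W$ is rich. By (I), its audit is drawn with probability $\sqrt{|W|/(\mu N)}$. If drawn, its score $Y$ is a sum of independent indicators $Y_i$ whose means total at least $\mu$. Therefore
$$\mathbb E\min\{Y/\mu,1\}\ge1-\prod_i\big(1-\mathbb EY_i/\mu\big)\ge1-e^{-1}>\tfrac12 .$$

Truncate the score of each associated audit at $\mu$. The truncated scores through frame $\tau$ total at most $K+J\mu$, since at most $J$ of these audits end at $\tau$. Taking expectations with (I),
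$$\frac{\mu}{2\sqrt{\mu N}}\,\mathbb E\Psi([\tau])\le K+J\mu .$$
Using $b/r\le h$ and $r<2b/h$, this becomes
$$b\,\mathbb E\Psi([\tau])\le2hK\sqrt N+\frac{4Jb^2\sqrt N}h .$$

Now sum (8) with Lemma 5 for $n=\mu N$. Using (2) and $b/\sqrt\mu\le h$, we obtain
$$\mathbb Eg^0([\tau])=\mathcal O\Big(b\sqrt{LH}+\frac{J^2hH}{\sqrt N}+\frac{Jb^2\sqrt N}h\Big).\tag{9}$$
Finally,
$$\min\Big\{\frac{J^2bH}{\sqrt N},\ \frac{Jb^2\sqrt N}{h}\Big\}\le J^{3/2}b^{3/2}\sqrt{H/h}.$$
Taking the better of (6) and (9) proves the lemma. ∎

### A.4 Proof Of Theorem 1

If $L>H$ or $b>\sqrt T$, the claim follows from $\mathrm{Reg}_{\mathrm D}(T)\le T$. Assume that neither holds.

Let $i^*$ be the least integer with $2^{i^*}h_0\ge b$. Let $l^*\ge0$ be the least integer with $N^*:=N_0/4^{l^*}\le H/L$. Then $2^{i^*}h_0<2b$, $N^*\ge1$ and $N^*>H/(4L)$. For $j^*=i^*+l^*$, it follows that
$$j^*=\mathcal O(J),\qquad\beta_{j^*}H\le4b\sqrt{LH}.$$

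Every phase $j\ge j^*$ contains the stage $(2^{j-l^*}h_0,N^*)$, to which Lemma 1 applies. Hence phase $j^*+d$ starts with probability at most $4^{-d}$.

A phase has at most $J$ stages, and their values of $h$ are distinct terms of the sequence $h_0,2h_0,4h_0,\dots$. By Lemma 2, the expected regret of phase $j$, given that it starts, is
$$\mathcal O\Big(Q\Big[Jb\sqrt{LH}+J^3\beta_jH+J^{3/2}b^{3/2}\sqrt{H/h_0}\Big]\Big).$$
Since $\beta_j$ doubles from one phase to the next, summing over the phases and adding the leftover rounds gives
$$\mathrm{Reg}_{\mathrm D}(T)\le Q+\mathcal O\Big(Q\Big[J^3b\sqrt{LH}+J^{5/2}b^{3/2}\sqrt{H/h_0}\Big]\Big).$$
The theorem follows from $Q\sqrt H\le\sqrt{QT}=\mathcal O(J\sqrt T)$. ∎

### A.5 Proof Of Corollary 1

For (a), partition the rounds into the stationary pieces and apply Theorem 1.

For (b), cut the pieces further into intervals of length at most $n_0=\lfloor(c/\varepsilon)^2\rfloor$. The pair is then $(2c,\,L+\lfloor T/n_0\rfloor)$-regular. The extra term is $\tilde{\mathcal O}(cT/\sqrt{n_0})=\tilde{\mathcal O}(\varepsilon T)$.

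For (c), cut $[T]$ greedily into maximal intervals $I_1,\dots,I_L$ with $\Delta_{I_i}\le\gamma/\sqrt{|I_i|}$. The pair is $(c,L)$-regular. For $i<L$, extending $I_i$ by one round makes its drift exceed $\gamma/\sqrt{2|I_i|}$. By Jensen's inequality,
$$\Delta\ge\sum_{i<L}\frac{\gamma}{\sqrt{2|I_i|}}\ge\frac{\gamma(L-1)^{3/2}}{\sqrt{2T}} .$$
Thus $L\le1+(2T\Delta^2/\gamma^2)^{1/3}$, and Theorem 1 gives the claim. ∎

### A.6 Proof Of Theorem 2

Set $m=\lceil T/L\rceil$, $A=32B$ and $\varepsilon=A/(m+1)$. The hypotheses give $\varepsilon\le1/2$ and $m+1\le\min\{T,3T/L\}$. Fix a prime $q\ge16T^3$.

**The Class.** Contexts are pairs $(x,y)\in\mathbb F_q^2$, and the actions are $0,1,\dots,A$. Rewards are deterministic, and action 0 always pays $1/2$.

- For each polynomial $\theta$ over $\mathbb F_q$ of degree less than $m$, the *easy* model $E_\theta$ draws $x$ uniformly and sets $y=\theta(x)$. All nonzero actions pay 0.
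- For each $a\in[A]$, the *hard* model $U_a$ draws $(x,y)$ uniformly. Action $a$ pays $1/2+\varepsilon$, and the other nonzero actions pay 0.

**The Base Algorithm.** ALG plays action 0 for $m+1$ rounds. If some polynomial of degree less than $m$ passes through all of these contexts, it plays 0 forever. Otherwise, it tries the actions $1,\dots,A$ in turn and keeps the first one that pays, returning to 0 if none does.

Its regret in every easy model is zero. In a hard model, the first $m+1$ contexts lie on such a polynomial with probability at most $\binom{m+1}2/q+1/q\le1/T$. Its expected regret over $n\le T$ rounds is thus $\varepsilon n$ if $n\le m+1$, and at most $A+A+1\le3A$ otherwise. In both cases it is at most
$$3A\sqrt{n/(m+1)}\le96B\sqrt{L/T}\,\sqrt n .$$

**The Trade-Off.** Suppose that the first alternative fails for an agent. Cut $[T]$ into at most $L$ blocks of length at most $m$. Use an independent, uniformly random easy model in each block. The agent has regret at most $B$ for every realization, so it plays nonzero actions at most $2B$ times in expectation. With probability at least $3/4$, it plays them at most $8B$ times.

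Let $U_0$ be the auxiliary model with uniform contexts in which all nonzero actions pay 0. The values of a uniformly random polynomial of degree less than $m$ at up to $m$ distinct points are independent and uniform. Hence, given that all $T$ values of $x$ are distinct, the random easy sequence and $U_0$ generate the same law of interaction. Their total variation distance is therefore at most $T^2/q\le1/16$.

Under $U_0$, the agent thus tries at most $8B=A/4$ nonzero actions with probability at least $11/16$. By averaging, some $a\in[A]$ is never played with probability at least $\frac{11}{16}\cdot\frac34>\frac12$. The models $U_0$ and $U_a$ agree until $a$ is played, so the same holds under $U_a$. The agent's regret on $U_a$ is consequently at least
$$\varepsilon T/2\ge AL/6\ge5BL.\qquad∎$$

### A.7 Proof Of Corollary 2

We use two standard facts about $A$-armed Bernoulli bandits with $A\ge2$. MOSS has expected regret at most $49\sqrt{An}$ over $n$ rounds (Audibert and Bubeck, 2009). There is also a prior over instances under which every agent has expected regret $\Omega(\min\{n,\sqrt{An}\})$ (Auer et al., 2002). Take $A=\lfloor(c/49)^2\rfloor$, use MOSS as the base algorithm, and concatenate $L$ independent instances of length at least $\lfloor T/L\rfloor$. This gives
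$$F(c,L)=\Omega\big(\min\{T,c\sqrt{LT}\}\big).\tag{10}$$

Let $\ell\ge0$ be the largest integer with $192h\ell\le c$ and $128h\ell^{3/2}\le\sqrt T$. If $\ell\le1$, then either $c=\mathcal O(h)$ or $c\ge h=\Omega(\sqrt T)$. In both cases (10) suffices.

Otherwise, apply Theorem 2 with $\ell$ pieces and $B=\lceil h\sqrt{\ell T}\rceil\le2h\sqrt{\ell T}$. The choice of $\ell$ ensures that $64B\ell\le T$ and $96B\sqrt{\ell/T}\le c$. The hypothesis on $F(0,\ell)$ excludes the first alternative. Therefore
$$F(c,L)\ge F(c,1)\ge5h\ell^{3/2}\sqrt T=\Omega\big(\min\{T,c^{3/2}\sqrt{T/h}\}\big),$$
where the last step holds because $2\ell$ violates one of the two constraints. Combining this with (10) proves the corollary. ∎

### A.8 Proof Of Theorem 3

Redefine a copy of a clean window $W$ to be good if the event in Definition 3 holds. Given the permutations, the copies again fail independently with probability at most $1/16$. A good copy has $\tilde g^\alpha(W)\le2c\sqrt{|W|}$ and $\hat C\le c\sqrt{|W|}$. The proofs of Lemma 3, Lemma 1, and Steps 1 and 2 of Lemma 2 therefore apply unchanged. It remains to improve the case $h<b$.

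Let $V$ be a clean window with $|V|\le N$ and $z_V<1$, lying in the interval $I$ of the partition. Its nominal leader exists, so some good copy $\alpha$ survives allowance $2h\sqrt{|V|}$. This copy reports $\hat C\le2h\sqrt{|V|}$. By (3),
$$g^\alpha(V)\le(2h+\sigma)\sqrt{|V|}+c|V|/\sqrt{|I|}.$$
Moreover, $X^\alpha(V)\le X^{\lambda_V}(V)<X^0(V)+(h+2\sigma)\sqrt{|V|}$. By (4),
$$g^0(V)\le8h\sqrt{|V|}+c|V|/\sqrt{|I|}.$$

Apply Lemma 4 with $\phi_s=g^0_s-c/\sqrt{|I|}$ and $a=8h$. Every clean window $P$ in $I$ with $|P|\le N$ then satisfies
$$g^0(P)\le c|P|/\sqrt{|I|}+8h\sqrt{|P|}+8h\Phi(P).$$
Sum over the windows of Lemma 5 with $n=N$. An interval $I$ containing $\ell$ frames has $|I|\ge\ell$, so the first terms total at most $c\sqrt{LH}$. By (2) and $h<b$,
$$\mathbb Eg^0([\tau])=\mathcal O\big(b\sqrt{LH}+J^2hH/\sqrt N\big).$$
Lemma 2 thus holds without its last term, and the argument of Section A.4 completes the proof. ∎
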